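# Two time units suffice for routing multiple unicasts over directed acyclic networks with polynomial connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ unit-rate unicast sessions on a directed acyclic network with unit capacity edges. If every source is joined to its terminal by $n$ edge-disjoint paths, routing over $n$ time units is known to succeed. We ask whether additional connectivity can take the place of time. At connectivity $n$, all $n$ time units can be necessary, and for $n\ge 2$ no connectivity guarantees routing in one time unit. Our main result is that connectivity $O(n^{60})$ guarantees routing in two time units, whatever the size of the network. It follows that connectivity $O(n^{120})$ guarantees a scalar linear solution over every finite field, and in particular a solution that sends one bit per edge and uses only XORs. We do not determine the optimal exponents.

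## I. Introduction

Achievability results for networks usually let the field size or the vector length grow with the instance. For multicast, a field as large as the number of terminals is sufficient [3], and an alphabet that grows with this number can be unavoidable [4]. For multiple unicast over directed acyclic networks, Huang and Ramamoorthy [1] proposed classifying instances by their connectivity level, the vector of source-terminal max-flows. They observed that $n$ sessions with connectivity level $[n~n~\dots~n]$ can be routed over $n$ time units, and that one time unit can fail already for $n=2$. Their schemes for three sessions [1], [2] use at most two time units.

Routing over $T$ time units amounts to finding paths with congestion $T$, a problem with a large literature. In undirected graphs, congestion two suffices to come within a polylogarithmic factor of the fractional throughput [9]. In directed graphs, the gap at any constant congestion can be polynomial in the size of the graph [8]. Edwards, Muzi and Wollan [10] proved that sufficiently high *strong* connectivity allows any $n$ pairs to be linked with vertex congestion two. Lopes and Sau [11] obtained a polynomial connectivity bound for congestion eight. These two results require connectivity between all ordered pairs of nodes, so they do not apply to acyclic networks.

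The closest tool for acyclic networks is the bound of Langberg, Sprintson and Bruck [5] and Han [6] on the number of places where paths merge in a minimal network. Combined with randomized rounding [7], it handles $T\ge3$, as we explain in Section III-B. The bound is cubic in the connectivity, and for this reason the same argument gives nothing for $T=2$.

Our aim is to find the least vector length, and the least field size, that the connectivity of the individual sessions can guarantee for all $n$. Both turn out to be two. We know of no earlier finite connectivity bound for either statement.

### A. Main Contributions

All results concern directed acyclic networks with unit capacity edges and $n$ unit-rate sessions.

- For $n\geq 2$, the vector length $n$ in [1] is optimal at connectivity level $[n~\dots~n]$, and no connectivity level guarantees scalar routing (Corollary 3.2).
- If every session has max-flow at least $Cn^{60}$, where $C$ is an absolute constant, then one can choose a path for each session so that no edge lies on three paths (Theorem 3.9). With a larger constant, routing solutions exist for every vector length $T\ge2$ (Corollary 3.10).
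- If every session has max-flow at least $C'n^{120}$, where $C'$ is an absolute constant, then there is a scalar linear solution over every finite field (Theorem 4.2). This extends to arbitrary demands, including multicast, with $n$ the number of message-terminal demands (Corollary 4.3).

Section II fixes the model. Section III treats routing, beginning with the counter-examples. Section IV constructs the scalar codes, and Section V lists open questions.

## II. Preliminaries

A network is a finite directed acyclic graph $G=(V,E)$, possibly with parallel edges. Each edge carries one symbol per time unit. An instance consists of $G$ and $n$ sessions $s_i-t_i$ with $s_i\ne t_i$. Different sessions may share nodes, so a session can be listed several times. Source $s_i$ observes a message $X_i$ of one symbol per time unit, which $t_i$ must recover. The messages are independent.

**Definition 2.1** *(Connectivity.)* An instance has connectivity at least $k$ if there are $k$ edge-disjoint $s_i-t_i$ paths for each $i$. The paths of different sessions may overlap arbitrarily.

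**Definition 2.2** *(Routing.)* The congestion of a list of paths is the largest number of them that contain one edge. A routing solution of vector length $T$ is a list of $T$ paths for each session, with repetitions allowed, such that the $nT$ paths have congestion at most $T$. The case $T=1$ is scalar routing.

This agrees with the definition in [1], because the edges that carry copies of a message symbol must contain a path from its source to its terminal.

In a *scalar linear solution* over a field $\mathbb F$, the network is used once. Each edge carries an $\mathbb F$-linear combination of the symbols entering its tail and the messages observed there. Each $t_i$ recovers $X_i\in\mathbb F$ by a linear map.

All constants hidden by $O(\cdot)$ are absolute.

## III. Multiple unicast under routing

### A. Infeasible Instances

We use a grid, the standard obstruction to edge-disjoint routing (cf. [12]). Take $k^2$ disjoint *grid edges* $e_{a,b}$, $1\le a,b\le k$. Join the head of $e_{a,b}$ to the tails of $e_{a,b+1}$ and $e_{a+1,b}$ whenever these exist.

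There are $h$ horizontal sessions. Their common source is joined to the tails of the $e_{a,1}$, and the heads of the $e_{a,k}$ are joined to their common terminal. The other $n-h$ sessions are vertical, and are attached in the same way to the $e_{1,b}$ and $e_{k,b}$. Every session has max-flow $k$.

**Lemma 3.1.** If this instance has a routing solution of vector length $T$, then
$$(T-1)\,k\,(k-n+h)\ \ge\ T\,h\,(n-h). \tag{1}$$

*Proof.* Let $x_e$ and $y_e$ count the horizontal and vertical paths on the grid edge $e$. Contracting the grid edges gives a planar grid, in which every left-to-right path meets every top-to-bottom path. Hence $\sum_e x_ey_e\ge T^2h(n-h)$. Each vertical path visits every row, so $\sum_e y_e\ge kT(n-h)$.

Since $x_e+y_e\le T$ and $y_e$ is an integer,
$$y_e(T-1+x_e)\le y_e(2T-1-y_e)\le T(T-1).$$
Summing over the grid edges gives $(T-1)kT(n-h)+T^2h(n-h)\le k^2T(T-1)$, which is (1). ∎

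**Corollary 3.2.** Let $n\ge2$.

1. No connectivity guarantees a scalar routing solution.
2. Some instance with connectivity level $[n~\dots~n]$ has no routing solution of vector length less than $n$.
3. If $4$ divides $n$, then any connectivity that guarantees vector length two is at least $(3+\sqrt{33})n/8>1.09\,n$.

*Proof.* In (1), take respectively $T=h=1$; then $k=n$ and $h=1$; and finally $T=2$ and $h=n/4$. ∎

### B. Feasible Instances

We first pass to a minimal network and select one path per session at random. Our bound on the expected number of places where three selected paths collide is $n^5$, however large the connectivity is. We then remove these collisions by detours along other paths. The main work is to show that the detours can be confined to disjoint stretches of a topological order, and that they create no new collisions.

#### 1) Conversion procedure

Suppose that the instance has connectivity at least $k$. We make the following reductions, in the manner of [1], [5].

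- Give each session a private new source, joined to the old one by $k$ parallel edges. Give it a private new terminal in the same way. These nodes are now called $s_i$ and $t_i$.
- Replace each old node by a binary out-tree for every incoming edge and a binary in-tree for every outgoing edge. Join each out-tree to each in-tree by one edge between leaves reserved for that pair.
- Delete edges for as long as every session retains max-flow $k$.

The second step preserves acyclicity and the existence of the edge-disjoint paths. Paths in the new network project to paths in the old one with no greater congestion. Every node other than a source or terminal now has total degree at most three, and every edge belongs to a minimum cut of some session.

Fix $k$ edge-disjoint paths for each session and call them its *lanes*. Let $F_i$ be the set of edges on the lanes of session $i$. A *merge node* has two incoming edges and one outgoing edge. We call its outgoing edge a *point*.

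Suppose that several source-terminal paths, not all of the same session, have a common edge. The tail of their earliest common edge is not a source, and they do not all enter it along the same edge. That common edge is therefore a point. So it is enough to control congestion at the points.

The next lemma is essentially the bound of [5], [6]. We include a proof for the present setting.

**Lemma 3.3.** The number $N$ of points is at most $n^2k^3$.

*Proof.* Let $v$ be a merge node with incoming edges $a$ and $b$. Choose sessions $i$ and $j$ such that $a$ is in a minimum cut of session $i$ and $b$ is in a minimum cut of session $j$. Since $v$ has only one outgoing edge, that edge lies in $F_i\cap F_j$, while $a\in F_i\setminus F_j$ and $b\in F_j\setminus F_i$. Name the edges so that $i<j$, and assign $v$ to the pair $(i,j)$.

Form a digraph $D$ from the edges of $F_i\setminus F_j$ and the reversals of the edges of $F_j\setminus F_i$. In $D$, out-degree minus in-degree equals $k$ at $s_i$ and $t_j$, equals $-k$ at $t_i$ and $s_j$, and is zero elsewhere. Thus $D$ decomposes into $2k$ paths and some cycles.

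Let $U$ be the source side of a minimum cut of session $i$. Every edge leaving $U$ is in $F_i$, and no edge entering $U$ is in $F_i$. Hence no arc of $D$ enters $U$. By the same reasoning, no arc of $D$ leaves the source side of a minimum cut of session $j$. In particular $a$ lies on no cycle of $D$, so $v$ lies on one of the $2k$ paths.

Suppose that two nodes $v,v'$ assigned to $(i,j)$ lie on the same lane of session $i$, the same lane of session $j$, and the same path of $D$. Let $v$ be upstream of $v'$. The incoming edges of $v'$ belong to minimum cuts of sessions $i$ and $j$, with source sides $U_i$ and $U_j$. Both sets contain $v$ and exclude $v'$. A path of $D$ from $v$ to $v'$ would leave $U_j$, and one from $v'$ to $v$ would enter $U_i$. Both are impossible.

Hence at most $k\cdot k\cdot 2k$ nodes are assigned to each of the $\binom n2$ pairs. ∎

Suppose that each session picks $T$ lanes independently and uniformly, as in [7]. By Lemma 3.3, the congestion exceeds $T$ with probability at most
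$$n^2k^3\binom{nT}{T+1}k^{-T-1}\le n^2k^3(en/k)^{T+1}.$$
For $T\ge3$, this is less than one when $k>e^4n^{(T+3)/(T-2)}$. For $T=2$, the powers of $k$ cancel. The rest of this section deals with that case.

#### 2) Path selection procedure

Let $n$ be large, and set
$$k=n^{60},\qquad \theta=\frac{k}{n^{7}},\qquad \sigma=\frac{k}{n^{13}},\qquad u=\frac{k}{n^{19}},\qquad \ell=\frac{k^2}{n^{32}}.$$
Number the points $1,\dots,N$ in topological order, so that every path visits its points in increasing order.

Let $L$ be the power of two with $k\ell/2<L\le k\ell$. A *window* is a set $\{a2^b+1,\dots,(a+1)2^b\}$, where $a,b\ge0$ are integers and $2^b\le L$. Any two windows are nested or disjoint.

**Definition 3.4** *(Piece.)* For a given lane, the maximal windows that contain at most $\ell$ of its points partition the positive integers. If one of these windows contains points of the lane, those points form a piece $P$. We regard the lane and the window $I(P)$ as part of the data of $P$.

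Distinct pieces of one session are disjoint, so each point lies on at most $n$ pieces.

The window of a piece either has length $L$ or is one half of a window that contains more than $\ell$ points of its lane. There are $O(\log n)$ window lengths, and the lanes contain at most $nN$ points in total, counted with multiplicity. The number $A$ of pieces therefore satisfies
$$A\le nk\lceil N/L\rceil+O\!\left(\frac{nN\log n}{\ell}\right)=O(n^{36}k).$$

Order the pieces by increasing window length, breaking ties arbitrarily. If $P$ precedes $Q$ and they have a common point, then $I(P)\subseteq I(Q)$. Thus $P$ meets at most one later piece of each lane. The number $B$ of pairs of distinct pieces that meet satisfies
$$B\le nkA=O(n^{37}k^2). \tag{2}$$

**Definition 3.5** *(Conflict.)* A *heavy pair* is a set of two pieces with at least $\theta$ common points. A *light triple* is a set of three pieces that have a common point and contain no heavy pair. A conflict is a heavy pair or a light triple. Its *base* is its first piece in the above order, and its *window* is the window of its base.

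The pieces of a conflict belong to different sessions. The window of a conflict contains every point common to all its pieces, and it lies inside the window of each of them.

Now select one lane for each session, uniformly and independently. A conflict is *active* if the lanes of all its pieces are selected. This has probability $k^{-2}$ for a heavy pair and $k^{-3}$ for a light triple. Counting pairs and triples of pieces at each point, and using Lemma 3.3, we get
$$\sum_{\text{light triples}}k^{-3}\le n^5,\qquad \sum_{\text{heavy }\{P,Q\}}|P\cap Q|\,k^{-2}\le n^4k,\qquad \sum_{\text{heavy pairs}}k^{-2}\le \frac{n^4k}{\theta}=n^{11}. \tag{3}$$

**Lemma 3.6.** With probability $1-O(1/n)$, the windows of the active conflicts are pairwise disjoint.

*Proof.* Fix a conflict $K$ and condition on its being active. We bound the expected number of active conflicts $K'\ne K$ whose windows meet the window of $K$.

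For such a $K'$, some integer lies in the windows of all pieces of $K$ and $K'$. If a piece of $K'$ belongs to the same session as a piece of $K$, the two lie on the same selected lane and have intersecting windows. They are therefore equal. So we need only consider candidates $K'$ whose pieces outside $K$ belong to sessions not represented in $K$. The lanes of those pieces are selected independently, each with probability $1/k$. There are three cases.

*No piece is shared.* The common points of $K'$ lie in the window of length $L\le k\ell$ that contains the window of $K$. This leaves at most $n^3k\ell$ light triples and $n^2k\ell/\theta$ heavy pairs. Their contribution is at most
$$\frac{n^3\ell}{k^2}+\frac{n^2\ell}{\theta k}=O(n^{-23}).$$

*One piece is shared.* A piece has at most $\ell$ points, so it belongs to at most $n^2\ell$ light triples and $n\ell/\theta$ heavy pairs. The contribution is at most
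$$3\left(\frac{n^2\ell}{k^2}+\frac{n\ell}{\theta k}\right)=O(n^{-24}).$$

*Two pieces are shared.* A light triple contains no heavy pair, so both $K$ and $K'$ are light triples. The shared pieces have fewer than $\theta$ common points. The contribution is at most $3n\theta/k=3n^{-6}$.

Sum over $K$ using (3), noting that the last case arises only when $K$ is a light triple. The failure probability is $O(n^{11}n^{-23}+n^5n^{-6})=O(1/n)$. ∎

#### 3) Rerouting procedure

Let $P$ be the base of a conflict. If another piece $R$ meets $P$, write $\operatorname{end}(R)$ for the last point of $P\cap R$.

Let $x\le y$ be points of $P\cap R$. A *jump* along $R$ from $x$ to $y$ replaces the part of the lane of $P$ between $x$ and $y$ by the corresponding part of the lane of $R$. The points it introduces all lie in $R\cap I(P)$. A *detour* for $P$ is obtained by a sequence of jumps, each starting no earlier than the end of the previous one. The result is a path for the session of $P$, and its points outside $I(P)$ are those of the original lane. We denote a detour by its set $\rho$ of points in $I(P)$.

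A detour is *blocked* if some point of $\rho$ lies on the selected lanes of two sessions other than that of $P$. The detours below depend only on the conflict, and not on the random selection. We will use two facts.

- If $Q$ is a piece of the conflict, every point of its lane in $I(P)$ belongs to $Q$.
- Condition on the conflict being active. A fixed point lies on a selected lane of some session outside the conflict with probability at most $n/k$. It lies on two such lanes with probability at most $(n/k)^2$.

**Lemma 3.7.** With probability $1-O(1/n)$, the base of every active light triple has a detour that is not blocked.

*Proof.* Write each light triple as $(P,Q,R)$, where $P$ is the base and $\operatorname{end}(Q)\le\operatorname{end}(R)$. Put two triples in the same group if they have the same $P$, the same $Q$, and third pieces from the same session.

In each group, choose the triple $(P,Q,R^*)$ whose first common point $x$ is earliest, and call it *exceptional*. There are at most $nB$ groups. By (2), the probability that some exceptional triple is active is $O(n^{38}/k)$.

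Let $(P,Q,R)$ be any other triple in the group. The pieces $R$ and $R^*$ belong to one session, so they are disjoint. Every $z\in P\cap Q\cap R$ satisfies
$$x<z\le\operatorname{end}(Q)\le\operatorname{end}(R^*).$$
Let $\rho$ be obtained by a single jump along $R^*$ from $x$ to $\operatorname{end}(R^*)$. The jump passes over every such $z$ and introduces no point of $R$. Hence $\rho\cap Q\cap R=\emptyset$.

Moreover,
$$\rho\cap(Q\cup R)\subseteq(P\cap Q)\cup(P\cap R)\cup(R^*\cap Q).$$
Each set on the right has fewer than $\theta$ points, because $(P,Q,R)$ and $(P,Q,R^*)$ are both light triples. Also $|\rho|\le2\ell$. Given that $(P,Q,R)$ is active, $\rho$ is therefore blocked with probability at most
$$3\theta\,\frac nk+2\ell\,\frac{n^2}{k^2}=O(n^{-6}).$$
The first bound in (3) completes the proof. ∎

A heavy pair may be crossed by the selected lanes of many sessions. We treat all these crossings with one detour, which may need several jumps.

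**Lemma 3.8.** With probability $1-O(1/n)$, the base of every active heavy pair has a detour that is not blocked.

*Proof.* Fix a piece $P$, and let $d(P)$ be the number of other pieces that meet it. List their ends in nondecreasing order, with multiplicity. Cut $P$ immediately after every $u$-th entry of the list. This divides $P$ into at most $d(P)/u+1$ intervals, which we call *cells*. Each cell contains the ends of at most $u+n\le2u$ pieces.

For each cell and each session other than that of $P$, consider the pieces of that session that meet the cell. If there are any, call the one with the latest end the *leader* for that cell and session. A heavy pair $\{P,Q\}$ with base $P$ is *exceptional* if $Q$ is a leader for some cell of $P$. The number of exceptional pairs is at most
$$\sum_P n\left(\frac{d(P)}u+1\right)=n\left(\frac{2B}{u}+A\right)=O(n^{57}k).$$
So the probability that one of them is active is $O(n^{57}/k)=O(n^{-3})$.

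Now let $\{P,Q\}$ be a heavy pair with base $P$ that is not exceptional. Let $\Gamma_1,\dots,\Gamma_m$ be the cells of $P$ that meet $Q$, in order. Call a cell *big* if it contains at least $\sigma$ points of $Q$, and regard $\Gamma_{m+1}$ as not big. There are at most $|P\cap Q|/\sigma$ big cells. Call a piece $R\notin\{P,Q\}$ *close* if $|R\cap Q|\ge u$. There are at most $n\ell/u$ close pieces.

We build the detour in stages, starting at the first point of $P$. At the start of a stage we are at a point $x$ of $P$. If no point of $P\cap Q$ lies at or after $x$, we stop. Otherwise, let $\Gamma_i$ be the cell that contains the first such point.

**(a)** *Suppose that $\Gamma_i$ or $\Gamma_{i+1}$ is big.* Look for the first point $z\ge x$ of $\Gamma_i\cap Q$ that lies on a piece $R\notin\{P,Q\}$ which is not close and whose end is beyond $\Gamma_i$. If there is one, follow $P$ to $z$ and jump along $R$ to $\operatorname{end}(R)$. If there is none, follow $P$ to its first point beyond $\Gamma_i$, and stop if no such point exists. The next stage begins at the point reached.

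**(b)** *Suppose that neither cell is big.* If $i=m$, stop. Otherwise, let $Q^*$ be the leader for $\Gamma_{i+1}$ and the session of $Q$. Follow $P$ to the first point of $\Gamma_{i+1}\cap Q^*$, jump along $Q^*$ to $\operatorname{end}(Q^*)$, and stop.

After stopping, we follow the rest of $P$. Let $\rho$ be the resulting detour, and let $b$ be the number of stages of type (a). The index $i$ increases strictly from stage to stage, so each big cell accounts for at most two such stages. Thus
$$b\le 2|P\cap Q|/\sigma,\qquad |\rho|\le(b+2)\ell. \tag{4}$$

We next count the pieces other than $P$ and $Q$ that meet $\rho\cap Q$.

In a stage of type (a), consider the points of $Q$ passed on $P$ before the jump, or in the rest of $\Gamma_i$ if there is no jump. Any further piece through one of these points is close or has its end in $\Gamma_i$. At most $2u$ pieces are of the second kind. The jump itself contains fewer than $u$ points of $Q$, and these lie on at most $nu$ pieces.

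In a stage of type (b) with $i<m$, we have $Q^*\ne Q$ because the pair is not exceptional. Hence $Q^*\cap Q=\emptyset$. Also $\operatorname{end}(Q^*)\ge\operatorname{end}(Q)$, because $Q$ meets $\Gamma_{i+1}$. So all points of $Q$ met from the start of this stage onward lie in $\Gamma_i\cup\Gamma_{i+1}$. When $i=m$, they lie in $\Gamma_m$. In both cases there are fewer than $2\sigma$ of them.

The number of pieces other than $P$ and $Q$ that meet $\rho\cap Q$ is therefore at most
$$n\ell/u+2n\sigma+b(n+2)u.$$

Condition on $\{P,Q\}$ being active. If $\rho$ is blocked, then either a session outside the pair has selected the lane of one of these pieces, or two sessions outside the pair have selected lanes through one point of $\rho$. The probability of this is at most
$$\frac{n\ell/u+2n\sigma+b(n+2)u}{k}+(b+2)\ell\,\frac{n^2}{k^2}=O\!\left(n^{-12}+b\,n^{-18}\right).$$
By (3) and (4), the sum of $b\,k^{-2}$ over the non-exceptional heavy pairs is at most $2n^4k/\sigma=2n^{17}$. The total failure probability is thus $O(n^{-3}+n^{11}n^{-12}+n^{17}n^{-18})=O(1/n)$. ∎

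**Theorem 3.9.** There is an absolute constant $C$ with the following property. In every directed acyclic instance with $n$ sessions and connectivity at least $Cn^{60}$, one can choose an $s_i-t_i$ path for each $i$ so that the $n$ paths have congestion at most two.

*Proof.* Choose $n_0$ so that, for $n\ge n_0$, the conclusions of Lemmas 3.6–3.8 hold together with probability at least $1/2$. An instance with fewer sessions can be padded to $n_0$ sessions by repetition. Taking $C=n_0^{60}$, we may therefore assume that $n\ge n_0$ and apply the conversion procedure with $k=n^{60}$.

Fix a selection of lanes for which all three conclusions hold. For each active conflict, apply an unblocked detour to the selected lane of its base. The windows of the active conflicts are disjoint, so these changes can all be made together. We obtain one path for each session.

Suppose that three of these paths share an edge. Then they share a point $z$. At most one active conflict $K$ has $z$ in its window.

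First suppose that $K$ exists and that the path of the session of its base is one of the three. The other two paths are unchanged in the window of $K$, so their selected lanes contain $z$. The detour for $K$ is then blocked, a contradiction.

Otherwise, $z$ lies on the selected lanes of all three sessions. Their pieces through $z$ form a light triple or contain a heavy pair. This gives an active conflict with $z$ in its window, so $K$ exists and is this conflict. The session of its base is then one of the three, again a contradiction. ∎

Every step is constructive, so the paths can be found in randomized polynomial time. Splitting each node into an edge gives the vertex version for acyclic graphs. If each pair is joined by $Cn^{60}$ internally vertex-disjoint paths, then the pairs can be linked so that no node is an internal node of three paths.

**Corollary 3.10.** Every directed acyclic instance with $n$ sessions and connectivity at least $C(3n)^{60}$ has a routing solution of vector length $T$ for every $T\ge2$.

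*Proof.* List each session three times and apply Theorem 3.9. This gives a solution for $T=3$. Discarding one path of each session gives a solution for $T=2$. Solutions can be concatenated in time, and every $T\ge2$ is a sum of twos and threes. ∎

## IV. Network coding in a single time unit

By Corollary 3.2, routing cannot reduce the vector length from two to one. We now show that coding can, even over $GF(2)$. The next lemma combines the code construction of Jaggi et al. [3] with precoding at the sources and zero-forcing at the terminals, as used for multiple unicast in [2], [13]. A large field is unnecessary because each edge is constrained by only two sessions.

**Lemma 4.1.** Suppose that each of the $n$ sessions of a directed acyclic instance is given $r=2n$ edge-disjoint paths, and that every edge is used by at most two sessions. Then there is a scalar linear solution over every finite field $\mathbb F$.

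*Proof.* Let $s_i$ hold a vector $w_i\in\mathbb F^r$. Regard its coordinates as arriving on virtual edges, one at the start of each path of session $i$. We assign symbols $Y_e$ to the edges in topological order, and give unused edges the symbol $0$.

At any moment, consider the last assigned edge on each path of session $i$. Let $\Phi_i$ be the $r\times r$ matrix of the coefficients of $w_i$ in the symbols on these edges. Initially $\Phi_i$ is the identity. We keep every $\Phi_i$ invertible.

If only one session uses $e$, copy the symbol from the preceding edge of its path. Suppose instead that sessions $i$ and $j$ use $e$, with preceding edges $p$ and $q$ respectively. Set $Y_e=\alpha Y_p+\beta Y_q$. Only $\Phi_i$ and $\Phi_j$ can change.

The new value of $\det\Phi_i$ is a linear form in $(\alpha,\beta)$ that is nonzero at $(1,0)$. The new value of $\det\Phi_j$ is a linear form that is nonzero at $(0,1)$. Each form vanishes on at most one of the pairwise independent vectors $(1,0)$, $(0,1)$ and $(1,1)$. One of these three choices therefore keeps both matrices invertible.

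At the end, $t_i$ receives a vector $\sum_jH_{ij}w_j\in\mathbb F^r$, where $H_{ii}$ is invertible. Put $w_j=v_jX_j$, with $v_1,\dots,v_n$ chosen independently and uniformly from $\mathbb F^r$. The vector $H_{ii}v_i$ is uniform and independent of the $n-1$ vectors $H_{ij}v_j$, $j\ne i$. It lies in their span with probability at most $|\mathbb F|^{n-1-r}\le2^{-n-1}$.

Since $n2^{-n-1}<1$, some choice of the $v_j$ avoids this event for every $i$. Terminal $t_i$ then recovers $X_i$ with a linear functional that equals $1$ on $H_{ii}v_i$ and $0$ on the other $n-1$ vectors. ∎

**Theorem 4.2.** Every directed acyclic instance with $n$ sessions and connectivity at least $C(4n^2)^{60}$ has a scalar linear solution over every finite field, including $GF(2)$.

*Proof.* List each session $4n$ times and apply Theorem 3.9. Let $E_i$ be the union of the $4n$ paths obtained for session $i$. Every edge belongs to at most two of the sets $E_i$.

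An edge lies on at most two of the paths, so every $s_i-t_i$ cut in $E_i$ has at least $2n$ edges. By Menger's theorem, $E_i$ contains $2n$ edge-disjoint $s_i-t_i$ paths. Now apply Lemma 4.1. ∎

**Corollary 4.3.** Consider unit-rate messages on a directed acyclic network, and $m$ demands, each consisting of a message and a terminal that requires it. Suppose that, for every demand, the max-flow from the source of the message to the terminal is at least $C(4m^2)^{60}$. Then all demands can be met by a scalar linear code over any finite field.

*Proof.* Treat the demands as $m$ unicast sessions and apply Theorem 4.2. The code works for all values of the $m$ messages, so it also works when some of them are equal. ∎

In particular, $h$ bits can be multicast to $n$ terminals in one time unit, using only XORs, whenever every terminal has min-cut at least $C(2hn)^{120}$.

Some dependence on the number of terminals is necessary. Let a source with two bits send one bit to each of $16k$ relays, and attach a terminal to every set of $k$ relays. Every terminal has min-cut $k$. There are only sixteen Boolean functions of two bits, so some $k$ relays receive the same function. Their terminal cannot decode both bits.

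## V. Conclusions and Future Work

For $n\ge2$ unit-rate sessions on a directed acyclic network, the least routing length guaranteed by connectivity $n$ is exactly $n$. The least length guaranteed by sufficiently large connectivity is exactly two, and a polynomial in $n$ is large enough. Polynomial connectivity also guarantees a scalar binary code.

We have not optimized the exponents, and the remaining gap is wide. The connectivity needed for two time units lies between roughly $1.09\,n$ and $O(n^{60})$, and we do not know whether it is linear. We also do not know whether connectivity level $[n~\dots~n]$ already guarantees a scalar binary code. Finally, acyclicity is used both in Lemma 3.3 and in the definition of windows, so our proof does not cover networks with cycles.

## References

[1] S. Huang and A. Ramamoorthy, "A note on the multiple unicast capacity of directed acyclic networks," in *IEEE Intl. Conf. on Communications*, 2011. arXiv:1101.3285.

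[2] S. Huang and A. Ramamoorthy, "On the multiple unicast capacity of 3-source, 3-terminal directed acyclic networks," *IEEE/ACM Trans. on Networking*, vol. 22, no. 1, 2014. arXiv:1302.4474.

[3] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. on Info. Th.*, vol. 51, no. 6, 2005.

[4] A. Rasala Lehman and E. Lehman, "Complexity classification of network information flow problems," in *ACM-SIAM Symp. on Discrete Algorithms*, 2004.

[5] M. Langberg, A. Sprintson, and J. Bruck, "The encoding complexity of network coding," *IEEE Trans. on Info. Th.*, vol. 52, no. 6, 2006.

[6] G. Han, "Menger's paths with minimum mergings," arXiv:0805.4059.

[7] P. Raghavan and C. D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, 1987.

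[8] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar, "Hardness of routing with congestion in directed graphs," in *ACM Symp. on Theory of Computing*, 2007.

[9] J. Chuzhoy and S. Li, "A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2," in *IEEE Symp. on Foundations of Computer Science*, 2012.

[10] K. Edwards, I. Muzi, and P. Wollan, "Half-integral linkages in highly connected directed graphs," in *European Symp. on Algorithms*, 2017. arXiv:1611.01004.

[11] R. Lopes and I. Sau, "Constant congestion linkages in polynomially strong digraphs in polynomial time," arXiv:2409.03873.

[12] N. Garg, V. V. Vazirani, and M. Yannakakis, "Primal-dual approximation algorithms for integral flow and multicut in trees," *Algorithmica*, vol. 18, no. 1, 1997.

[13] A. Das, S. Vishwanath, S. A. Jafar, and A. Markopoulou, "Network coding for multiple unicasts: an interference alignment approach," in *IEEE Intl. Symp. on Info. Th.*, 2010. arXiv:1008.0235.
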